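# Gumbel limits and confidence surfaces for Poisson deconvolution at arbitrary intensities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence surfaces for a blurred image with Poisson noise are commonly calibrated by a Gumbel limit for the standardized maximal deviation of a kernel estimator. Existing theorems require a smooth intensity that is bounded away from zero, and many photons per resolution element.

We replace the standardized deviation by a penalized likelihood ratio and bound the distribution of its maximum uniformly over all non-negative intensities. Gumbel quantiles then give asymptotically valid surfaces without any assumption on the intensity. Under an identifiability condition, the surfaces are asymptotically exact once the effective photon count per resolution element reaches ten times the logarithm of the number of elements. Gaussian approximation needs the cube of this logarithm, and the classical surfaces can have coverage tending to zero in the new range. The results cover dark backgrounds and differences of frames, and they imply the classical limit theorem.

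**Key words:** confidence bands, deconvolution, empirical likelihood, extreme values, fluorescence microscopy, Poisson noise

## 1 Introduction

A fluorescence micrograph is an array of photon counts. The optics blur the specimen, much of the field of view is usually dark, and living cells tolerate only short exposures. To decide which features of such an image are real, or where two frames differ, one needs simultaneous confidence statements that remain valid under these conditions.

Bissantz, Bissantz and Proksch (2015) study independent observations

$$Y_{ij}\sim \text{Poisson}\big(g(x_{ij})\big),\qquad g=f*\psi,\qquad x_{ij}=\frac{(i,j)}{na_n},\quad |i|,|j|\le n, \tag{1}$$

where $f$ is the image and $\psi$ the point-spread function (PSF). Their main theorem builds on Bickel and Rosenblatt (1973) and Proksch et al. (2015). For an undersmoothed kernel estimator $\hat f_n$ with bandwidth $h$ and asymptotic variance $v_n$, it states that

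$$\mathbb P\Big(d_n\Big(\sup_{x\in[0,1]^2}v_n(x)^{-1/2}|\hat f_n(x)-f(x)|-d_n\Big)\le\kappa\Big)\to e^{-2e^{-\kappa}}. \tag{2}$$

It assumes that $g$ is smooth and bounded away from zero, and that $1/\mathcal F\psi$ is a power of a polynomial. The number $n^2a_n^2h^2$ of pixels per window must grow faster than $n\log^2n$. (That paper also assumes $g$ integrable, so its lower bound on $g$ has to be read locally.)

Later work reduces the size of the window. Proksch et al. (2018) obtain multiscale Gumbel limits in inverse problems with about $\log^{15}n$ pixels per window and a smooth, positive variance function. König et al. (2020) treat likelihood ratio scans with a known baseline and more than $\log^{12}n$ pixels. Both use Gaussian approximation. For maxima of $N$ standardized sums with summands bounded by $\delta$, its error is $O(\delta\log^{3/2}N)$, and this order is sharp (Chernozhukov et al., 2026). This route therefore calls for more than $L^3$ photons per window, where $L\approx\log(h^{-2})$.

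The aim of this paper is a Gumbel limit theorem free of these restrictions. We construct explicit surfaces around the same estimator with the following properties.

* Their coverage is at least $1-\alpha-o(1)$, uniformly over **all** non-negative intensities and all pixel sizes.
* Under an identifiability condition, their coverage tends to $1-\alpha$ as soon as the effective photon count per window is **at least $10L$**. The intensity is unknown and may be discontinuous.

At this photon level a change of statistic cannot be avoided (Proposition 1). With more than $L^3$ photons we recover (2) itself (Theorem 2).

Several ingredients have a history. Our local statistic is the Poisson form of the dual empirical likelihood ratio of Owen (1988). Hall and Owen (1993) used empirical likelihood for density bands, and the same products occur in the betting intervals of Waudby-Smith and Ramdas (2024). Our penalty resembles the adjustment of Barndorff-Nielsen (1986). Rabinowitz and Siegmund (1997) and Chan (2009) approximate tails of maxima of homogeneous Poisson fields without Gaussian approximation. Integrating likelihood ratios over a parameter goes back at least to Siegmund and Yakir (2000) and Chan and Lai (2003). To our knowledge, the new points are the uniformity over intensities, the pivotal limit at logarithmic counts, and the argument that removes lattice effects (Lemma 4).

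Section 2 gives the model and the results, and Section 3 discusses their scope. Section 4 collects auxiliary results. All proofs are in Section 5.

## 2 Statistical modeling and mathematical preliminaries

We observe finitely many independent counts $Y_i\sim\text{Poisson}(\mu_i)$, $\mu_i\ge0$, at positions $z_i\in\mathbb R^d$, $d\ge2$. Positions may coincide. For a family $u=(u_i)$ write $Y[u]=\sum_iY_iu_i$ and $\mu[u]=\sum_i\mu_iu_i$; functions act on families componentwise. Given known weights $k_i:\mathbb R^d\to\mathbb R$, put

$$\hat\theta(t)=Y[k(t)],\quad \theta(t)=\mu[k(t)],\quad \hat\sigma^2(t)=Y[k(t)^2],\quad \sigma^2(t)=\mu[k(t)^2].$$

A *tile* is a cube $j+[0,1]^d$ with $j\in\mathbb Z^d$. The region of interest $T$ is a finite union of tiles, with volume $|T|$. Set

$$L=\log|T|,\qquad \chi=\log L,\qquad D=d+1 .$$

All limits refer to $L\to\infty$, and $\mu$, the positions and the weights may vary with $L$. For a symmetric matrix, $J\succeq x$ means that all eigenvalues are at least $x$.

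### 2.1 Estimation

In model (1), let $\mathcal F\eta$ be a real, symmetric spectral window supported in $[-1,1]^2$. Let $K_n$ be the inverse Fourier transform of $\mathcal F\eta/\mathcal F\psi(\cdot/h)$, rescaled so that $\|K_n\|_\infty=1$. The estimator of Bissantz et al. (2015) is

$$\hat f_n(x)=c_n\sum_{i,j}Y_{ij}K_n\Big(\frac{x-x_{ij}}h\Big) \tag{3}$$

with a known constant $c_n>0$. With $\nu=\lceil1/h\rceil$, choose

$$T=[0,\nu]^2,\qquad z_{ij}=\nu x_{ij},\qquad k_{ij}(t)=K_n\big((t-z_{ij})/(\nu h)\big).$$

Then $\hat f_n(x)=c_n\hat\theta(\nu x)$ and $L=\log(h^{-2})+o(1)$. The pixel spacing becomes $\Delta=\nu/(na_n)$. Since the kernel has height one, $\sigma^2(t)$ is the effective number of photons in the window at $t$.

For the difference of two frames, pool their pixels and use the weights $k_{ij}$ in one frame and $-k_{ij}$ in the other.

### 2.2 Assumptions

**Assumption 1.** There are constants $A\ge1$ and $p>q>0$ such that $k_i\in C^{d+4}$, $|k_i|\le1$ and

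$$|\partial^{\boldsymbol\alpha}k_i(t)|\le A(1+|t-z_i|)^{-p}\qquad\text{for all }i,\ t\text{ and }|\boldsymbol\alpha|\le d+4 .$$

This assumption does not involve $\mu$. The exponent $q$ serves to define the local counts

$$w_i(t)=(1+|t-z_i|)^{-2q},\qquad m(t)=L+\mu[w(t)],\qquad \hat m(t)=L+Y[w(t)].$$

For exact coverage, different locations must be distinguishable. A union of tiles $S\subset T$ is called *resolved* if

$$\mu\big[(k(t)-ak(t'))^2\big]\ge\frac{m(t)}{\chi}\min\{1,|t-t'|^2+(a-1)^2\}\qquad(t,t'\in S,\ a\in\mathbb R). \tag{4}$$

For the estimator (3) we use the following condition.

**Assumption 2.** The functions $\mathcal FK_n$ are bounded in the Sobolev space $W^{2,1}(\mathbb R^2)$.

**Remark 1.** By Lemma 1, Assumption 2 implies Assumption 1 and follows from the conditions on $\eta$ and $\psi$ in Bissantz et al. (2015). It also holds for a PSF $h^{-2}\psi_0(\cdot/h)$ whenever $\mathcal F\eta/\mathcal F\psi_0\in W^{2,1}$, for example if $\mathcal F\eta$ is smooth and $\psi_0$ is Gaussian. Lemma 1 also gives a sufficient condition for (4) that requires no smoothness of $g$.

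### 2.3 The penalized likelihood ratio

For $\tau=(t,\lambda)$ with $0<|\lambda|<1$ define

$$\phi_i(\tau)=\log(1+\lambda k_i(t)),\qquad \ell(\tau)=Y[\phi(\tau)]-\lambda\theta(t). \tag{5}$$

Then $e^{\ell(\tau)}$ is the likelihood ratio of the intensity $(1+\lambda k(t))\mu$ to the intensity $\mu$. It depends on $\mu$ only through $\theta(t)$.

Derivatives, distances and integrals in $\tau$ refer to the coordinates $(t,r)\in\mathbb R^D$, where $r=\log|\lambda|$. Points with opposite signs of $\lambda$ are at infinite distance. Thus $\nabla\phi=\lambda\dot k/(1+\lambda k)$ with $\dot k=(\nabla_tk,k)$. Put

$$\hat s=\lambda^2\hat m(t),\qquad \hat J=Y[\nabla\phi\nabla\phi^T],\qquad \hat H=Y[\phi\,\partial_r\phi].$$

Call $\tau$ *admissible* if $t\in T$, $|\lambda|\le1/2$ and $1\le\hat s\le L^2$. Call it *regular* if, in addition, $\hat s\le L\chi^2$ and $\hat J\succeq L\chi^{-2}$. Define

$$\hat\omega(\tau)=\begin{cases}\log\dfrac{\sqrt{\det\hat J}}{(2\pi)^{D/2}\hat H}&\tau\text{ regular},\\[2mm] \chi^2&\text{otherwise},\end{cases}\qquad M=\sup_{\tau\text{ admissible}}\{\ell(\tau)-\hat\omega(\tau)\}-L. \tag{6}$$

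The event $\{M\le\kappa\}$ is exactly the event that $\underline\theta_\kappa\le\theta\le\overline\theta_\kappa$ on $T$, where

$$\underline\theta_\kappa(t)=\sup_{\lambda>0}\frac{Y[\phi]-\hat\omega-L-\kappa}{\lambda},\qquad \overline\theta_\kappa(t)=\inf_{\lambda<0}\frac{Y[\phi]-\hat\omega-L-\kappa}{\lambda}$$

and only admissible $(t,\lambda)$ are used. Each surface is obtained from the data by a one-dimensional optimization.

### 2.4 Theoretical results

The Kullback–Leibler divergence associated with (5) is

$$I(t,\lambda)=\mu\big[(1+\lambda k(t))\log(1+\lambda k(t))-\lambda k(t)\big].$$

For $B\subset T$ let

$$\overline N(B)=\sum_{\pm}\big|\{t\in B: I(t,\pm\tfrac12)\ge L-L^{2/3}\}\big|,$$

and define $\underline N(B)$ in the same way with threshold $L+L^{2/3}$. The function $((1+y)\log(1+y)-y)/y^2=\int_0^1\frac{1-u}{1+uy}\,du$ is decreasing, so $0.108\,\sigma^2\le I(t,\pm\frac12)\le0.154\,\sigma^2$. For large $L$, points with $\sigma^2\ge10L$ are therefore counted twice in both quantities. Points with $\sigma^2\le6L$ are not counted.

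**Theorem 1.** *Let Assumption 1 hold and let $\kappa_0>0$. There are numbers $\varepsilon_L\to0$, depending only on $d,p,q,A,\kappa_0$, such that for every intensity $\mu$, every resolved $S\subset T$ (possibly empty) and all $|\kappa|\le\kappa_0$,*

$$\exp\Big(-e^{-\kappa}\frac{\overline N(T)}{|T|}\Big)-\varepsilon_L\ \le\ \mathbb P(M\le\kappa)\ \le\ \exp\Big(-e^{-\kappa}\frac{\underline N(S)}{|T|}\Big)+\varepsilon_L. \tag{7}$$

*In particular:*

*(i) $\inf_\mu\mathbb P(M\le\kappa)\ge e^{-2e^{-\kappa}}-\varepsilon_L$.*

*(ii) If $|S|/|T|\to1$ and $\sigma^2\ge10L$ on $S$, then $\mathbb P(M\le\kappa)\to e^{-2e^{-\kappa}}$.*

Hence $\kappa_\alpha=-\log(-\frac12\log(1-\alpha))$ gives surfaces of asymptotic level $1-\alpha$. The next result bounds their width and restores exact coverage when part of the image is dark.

**Corollary 1.** *Let Assumption 1 hold.*

*(i) Fix $\kappa$ and put $b=L+\kappa+\chi^2$. For large $L$, all data and all $t\in T$, both $\hat\theta-\underline\theta_\kappa$ and $\overline\theta_\kappa-\hat\theta$ lie between $0$ and*

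$$\sqrt{2b}\,\hat\sigma+2b+(b/L)\sqrt{\hat m}. \tag{8}$$

*(ii) Fix $\Pi_0\in(0,1]$ and let $\hat\Pi=\max\{\Pi_0,|\{t\in T:\hat\sigma^2\ge5L\}|/|T|\}$. The surfaces with $\kappa=\kappa_\alpha+\log\hat\Pi$ have coverage at least $1-\alpha-o(1)$, uniformly in $\mu$. Their coverage tends to $1-\alpha$ if $S$ is resolved, $|S|/|T|\to\Pi\ge\Pi_0$, $\sigma^2\ge10L$ on $S$, and $\sigma^2\le4L$ on $T\setminus S$ outside a set of volume $o(|T|)$.*

In bright regions, where $\hat\sigma^2\asymp\hat m\gg L$, the bound (8) is asymptotic to the classical half-width $\sqrt{2L}\,\hat\sigma$. We now return to the image $f$ itself.

**Theorem 2.** *In model (1), let Assumption 2 hold, and let $h\to0$, $a_n\le1/2$ and $na_nh\to\infty$. Assume the undersmoothing condition*

$$\sup_{x\in[0,1]^2}\frac{|\mathbb E\hat f_n(x)-f(x)|}{(\operatorname{Var}\hat f_n(x))^{1/2}}=o(L^{-1/2}). \tag{9}$$

*(i) Let $f$ and $\psi$ be allowed to depend on $n$. Suppose that $\sigma^2\ge10L$ on $T$, and that $g\ge c_0\sup g$ within distance $h$ of $[0,1]^2$ for a fixed $c_0>0$. Then*

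$$\mathbb P\big(c_n\underline\theta_\kappa(\nu x)\le f(x)\le c_n\overline\theta_\kappa(\nu x)\text{ for all }x\in[0,1]^2\big)\to e^{-2e^{-\kappa}}.$$

*(ii) Let $g$ be fixed, bounded, Lipschitz continuous and positive on $[0,1]^2$. If $n^2a_n^2h^2/L^3\to\infty$, then (2) holds with $v_n=(c_nna_nh)^2\|K_n\|_2^2\,g$ and*

$$d_n=\sqrt{2\log C_n}+\frac{\log(2\log C_n)}{2\sqrt{2\log C_n}},\qquad C_n=\frac{\sqrt{\det\Sigma_n}}{(2\pi)^{3/2}h^2\|K_n\|_2^2},\qquad \Sigma_n=\int\nabla K_n\nabla K_n^T.$$

The standardized deviation $Z=(\hat\theta-\theta)/\sigma$ cannot be used in the range of part (i), even if the variance is known.

**Proposition 1.** *Let Assumption 1 hold. For each $c_0>0$ there is $C_1\ge 10$ with the following property. Suppose that $T$ is resolved and that, uniformly on $T$, $\mu[k^3]\ge c_0\sigma^2$ and $C_1L\le\sigma^2=O(L)$. Then $\mathbb P(\sup_TZ>(1+c)\sqrt{2L})\to1$ for some $c>0$.*

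In this situation, which is of the type studied by Erdős and Rényi (1970), surfaces of half-width $(1+o(1))\sqrt{2L}\,\sigma$ have coverage tending to zero. The surfaces of Section 2.3 are asymptotically exact there.

## 3 Discussion

For a pair of frames, Theorem 1(i) gives a map of significant changes: mark $t$ if $0\notin[\underline\theta_{\kappa_\alpha}(t),\overline\theta_{\kappa_\alpha}(t)]$. The probability of marking any point at which the expected reconstructions agree is at most $\alpha+o(1)$, whatever the two images are.

The low-count range matters most when the bandwidth is comparable to the width of the PSF and the field of view is large. The intensity is then not locally constant on the scale of the window, which is why we allow arbitrary $\mu$.

The results have limitations. They are asymptotic, and we give no numerical bound on $\varepsilon_L$. The surfaces are conservative if $\sigma^2\le6L$ throughout. Statements about $f$ rather than $\mathbb E\hat f_n$ need control of the bias. Finally, Lemma 4 uses $d\ge2$.

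## 4 Auxiliary results

**Lemma 1.** *Consider the estimator (3).*

*(i) Assumption 2 implies Assumption 1 with $d=p=2$ and $q=3/2$.*

*(ii) Let $\psi$ be fixed and integrable, with $1/\mathcal F\psi=P^\gamma$ for a polynomial $P$ and $\gamma\ge1$. If $\mathcal F\eta\in C^2$ and $\mathcal F\eta(0)=1$, then Assumption 2 holds as $h\to0$.*

*(iii) Under Assumption 2, for each $C_0$ there are $\Delta_0,c>0$ with the following property. Suppose that $\Delta\le\Delta_0$ and that, for each $t\in S$, all points of $\Delta\mathbb Z^2$ within distance one of $t$ are pixels with $\mu_i\ge\Delta^2m(t)/C_0$. Then (4) holds with $c$ in place of $1/\chi$.*

From now on Assumption 1 holds, $L$ is large and $|\lambda|\le3/4$. Constants $c,C$ and all order symbols are uniform in $\mu$, $T$ and the weights. The symbol $\tilde O(x)$ means $O(\chi^Cx)$.

Let $\mathbb P_\tau$ be the law of the data under the intensity $\mu_\tau=(1+\lambda k(t))\mu$, so that $d\mathbb P_\tau/d\mathbb P=e^{\ell(\tau)}$. Define

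$$s=\lambda^2m(t),\quad J=\mu_\tau[\nabla\phi\nabla\phi^T],\quad H=\mu_\tau[\phi\,\partial_r\phi],\quad V=\mu_\tau[\phi^2],\quad \omega=\log\frac{\sqrt{\det J}}{(2\pi)^{D/2}H}.$$

The functions $\log w_i$, $\log m$ and $\log\hat m$ have Lipschitz constant at most $2q$. Direct calculation gives

$$|\partial^{\boldsymbol\alpha}\phi_i|\le C|\lambda|(1+|t-z_i|)^{-p}\le C|\lambda|\sqrt{w_i(t)}\qquad(|\boldsymbol\alpha|\le d+4), \tag{10}$$

$$\begin{gathered}\ell=(Y-\mu)[\phi]-\mu[e^\phi-1-\phi]=I+(Y-\mu_\tau)[\phi],\\ \nabla\ell=(Y-\mu_\tau)[\nabla\phi],\qquad \nabla^2\ell+J=(Y-\mu_\tau)[\nabla^2\phi],\end{gathered} \tag{11}$$

$$I\asymp H\asymp V\asymp\lambda^2\sigma^2\le Cs,\qquad \partial_rI=H,\qquad|\partial_rV|\le CV. \tag{12}$$

By (10), the functions $I,H,J$ and their first derivatives are $O(s)$. Likewise, $\hat H,\hat J$ and their first derivatives are $O(\hat s)$.

We use the radius $\varrho=L^{-0.45}$ and the deterministic sets

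$$\begin{aligned}\mathcal R_0&=\{\tau:|\lambda|\le\tfrac12,\ s\le L\chi^3,\ J\succeq L\chi^{-3},\ |I-L|\le L^{0.55}\},\\ \mathcal R&=\{\tau:|\lambda|\le\tfrac34,\ s\le L\chi^4,\ J\succeq L\chi^{-4},\ |I-L|\le L^{0.6}\}.\end{aligned}$$

Within distance $\varrho$ of a point of $\mathcal R_0$, the functions $I,H,J$ change by $\tilde O(L^{0.55})$. Such a ball therefore lies in $\mathcal R$, and $\omega$ changes by $o(1)$ on it.

On $\mathcal R$ we have $s\ge cL$ and $\omega=\frac{d-1}2\chi+O(\log\chi)$. The same formula holds for $\hat\omega$ at regular points, because $\hat H\asymp\hat J_{rr}$. Hence $0\le\omega\le\chi^2$ on $\mathcal R$, and $0\le\hat\omega\le\chi^2$ at all admissible points.

Let $\varphi_V$ be the $\mathcal N(0,V)$ density. Fix $t$ and the sign of $\lambda$. By (12), an $r$-interval on which $|I-L|\le L^{0.6}$ has length $O(L^{-0.4})$, and $V\asymp L$ varies on it by a factor $1+o(1)$. Substituting $dI=H\,dr$ on such an interval gives

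$$\int H\varphi_V(L-I)\,dr\le1+o(1). \tag{13}$$

The integral equals $1+o(1)$ if $I$ runs through all of $[L-L^{0.52},L+L^{0.52}]$.

If $S$ is resolved, letting $(t',a)\to(t,1)$ in (4) yields $\mu[\dot k\dot k^T]\succeq m/\chi$ on $S$. Together with (12), this shows that

$$t\in S,\ |\lambda|\le\tfrac12,\ |I-L|\le L^{0.55}\quad\Longrightarrow\quad cL\le s\le C\chi L,\quad J\succeq cL/\chi,\quad\tau\in\mathcal R_0. \tag{14}$$

**Lemma 2.** *(i) For any intensity $\mu$, numbers $|u_i|\le b$ and $y>0$,*

$$\mathbb P\big(|(Y-\mu)[u]|>\sqrt{2y\mu[u^2]}+by\big)\le2e^{-y}.$$

*(ii) Let $u_i$ be $C^D$ functions on a unit cube in $\mathbb R^D$, with $|\partial^{\boldsymbol\alpha}u_i|\le b\sqrt{w_i(t_0)}$ for some $t_0$ and all $\boldsymbol\alpha\in\{0,1\}^D$. Then $\sup|(Y-\mu)[u]|\le Cb\sqrt{m(t_0)L}$ with probability at least $1-e^{-3L}$.*

For a tile $Q$ with centre $t_Q$ put

$$\Theta_Q=\{\tau:\|t-t_Q\|_\infty\le\tfrac32,\ |\lambda|\le\tfrac34,\ L^{-1}\le\lambda^2m(t_Q)\le L^3\}.$$

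This set consists of two boxes and is a union of $O(\chi)$ unit cubes. Call $\tau$ *high* if $\ell(\tau)\ge L-\chi^2$. The next lemma says that at every high point the data look like a typical sample from $\mathbb P_\tau$.

**Lemma 3.** *There is an event $\Omega_Q$ with $\mathbb P(\Omega_Q^c)\le e^{-L-\chi^2/4}$ on which the following holds for all $\tau\in\Theta_Q$.*

*(a) $\hat m\asymp m$. For $|\boldsymbol\alpha|\le3$, $|(Y-\mu)[\partial^{\boldsymbol\alpha}\phi]|\le C\sqrt{sL}$ and $|\partial^{\boldsymbol\alpha}\ell|\le C(s+L)$.*

*(b) $\ell\le L+\chi^2/2$.*

*(c) If $\tau$ is high, then each of*

$$\ell-I,\quad\nabla\ell,\quad\nabla^2\ell+J,\quad\hat J-J,\quad\hat H-H,\quad\lambda(\hat\theta-\theta)-\lambda^2\sigma^2$$

*has norm at most $C\chi^3(1+\sqrt s)$.*

On $\mathcal R$ define the normalized score $\zeta=J^{-1/2}\nabla\ell$. For a fixed $\tau$, the variable $\ell(\tau)$ may be lattice valued. A local limit theorem nevertheless holds on average over $\tau$.

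**Lemma 4.** *Fix a Schwartz function $F_1$ on $\mathbb R$ and a function $F_2\in C_c^\infty(\mathbb R^D)$ with $0\le F_2\le1$ and $F_2=1$ near $0$. Put $F(y,y')=F_1(y+|y'|^2/2)F_2(y'/\chi)$. For every tile $Q$ and every deterministic measurable $b(\tau)=L+O(\chi^2)$,*

$$\int_{\mathcal R\cap\{t\in Q\}}\Big|\mathbb E_\tau F(\ell-b,\zeta)-\varphi_V(L-I)\int F_1\Big|\,d\tau=\tilde O(L^{-1.2}).$$

## 5 Proofs

### 5.1 Proofs of the main results

#### Proof of Theorem 1

Fix $\epsilon\in(0,1)$, and let $\kappa$ range over a bounded set. For a union of tiles $B\subset T$ define

$$\mathcal E(B,\kappa)=\{\ell(\tau)>L+\omega(\tau)+\kappa\text{ for some }\tau\in\mathcal R_0\text{ with }t\in B\}.$$

The event $\Omega=\bigcap_{Q\subset T}\Omega_Q$ has probability at least $1-e^{-\chi^2/4}$. We first reduce the theorem to the events $\mathcal E$. We then find their probabilities on small regions and combine these regions by independence.

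**Step 1 of the proof of Theorem 1: Deterministic thresholds**

**Lemma 5.** *On $\Omega$ we have $\mathcal E(S,\kappa+\epsilon)\subset\{M>\kappa\}\subset\mathcal E(T,\kappa-\epsilon)$.*

*Proof.* Let $\tau$ be admissible with $\ell>L+\hat\omega+\kappa$. By Lemma 3(a), it lies in $\Theta_Q$ for a tile $Q\ni t$. By Lemma 3(b), it must be regular. It is high, and $s\le CL\chi^2$, so Lemma 3(b),(c) show that $I-L$, $\hat J-J$ and $\hat H-H$ are $\tilde O(\sqrt L)$. Hence $\tau\in\mathcal R_0$ and $\hat\omega=\omega+o(1)$. This gives the second inclusion.

Now let $\tau$ be a point at which $\mathcal E(S,\kappa+\epsilon)$ occurs. It is high. By (14) and Lemma 3(a),(c), it is admissible and regular, and again $\hat\omega=\omega+o(1)$. □

**Step 2 of the proof of Theorem 1: An integral that counts peaks**

On $\mathcal R$ put

$$\Gamma=(2\pi)^{-D/2}\sqrt{\det J}\,e^{-|\zeta|^2/2}\,1\{|\zeta|\le\chi\},\qquad \Lambda=\ell+\tfrac12|\zeta|^2-\omega-L .$$

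For measurable $E\subset\mathcal R$ let $W(E,\kappa)=\int_E\Gamma\,1\{\Lambda>\kappa\}\,d\tau$.

**Lemma 6.** *(i) If $E$ is deterministic and its $t$-projection is covered by $N$ tiles, then*

$$\mathbb EW(E,\kappa)=e^{-L-\kappa}\Big(\int_EH\varphi_V(L-I)\,d\tau+o(N)\Big).$$

*(ii) On $\Omega_Q$, let $\tau_0\in\mathcal R_0$ be high with $t_0\in Q$. On the ball $|\tau-\tau_0|\le\varrho$ we have $\Lambda=\Lambda(\tau_0)+o(1)$, and the integral of $\Gamma$ over this ball is $1+o(1)$. There is also a point $\tau^*=\tau_0+\tilde O(L^{-1/2})$ with*

$$\ell(\tau^*)-\omega(\tau^*)-L=\Lambda(\tau_0)+o(1).$$

*Proof.* (i) Changing the measure to $\mathbb P_\tau$ and using the definition of $\omega$, we find

$$\mathbb EW(E,\kappa)=e^{-L-\kappa}\int_EH\,\mathbb E_\tau\big[e^{-(\Lambda-\kappa)}1\{\Lambda>\kappa,\ |\zeta|\le\chi\}\big]\,d\tau.$$

Bound $e^{-y}1\{y>0\}$ above and below by non-negative Schwartz functions $F_1$ with integrals arbitrarily close to one. Bound the indicator of the unit ball above and below by functions $F_2$. Now apply Lemma 4 with $b=L+\omega+\kappa$, and use $H=O(L)$ and (13).

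(ii) Let $J_0=J(\tau_0)$ and $\tau^*=\tau_0+J_0^{-1}\nabla\ell(\tau_0)$. By Lemma 3, $\nabla\ell(\tau_0)$ and $\nabla^2\ell(\tau_0)+J_0$ are $\tilde O(\sqrt L)$, and the third derivatives of $\ell$ on the ball are $\tilde O(L)$. Hence $\tau^*-\tau_0=\tilde O(L^{-1/2})$, and Taylor's formula gives

$$\begin{aligned}\nabla\ell(\tau)&=J_0(\tau^*-\tau)+\tilde O(L^{0.1}),\\ \ell(\tau)&=\ell(\tau_0)+\tfrac12|\zeta(\tau_0)|^2-\tfrac12|J_0^{1/2}(\tau-\tau^*)|^2+\tilde O(L^{-0.35}).\end{aligned}$$

Since $J=J_0+\tilde O(L^{0.55})$, it follows that

$$|\zeta(\tau)|^2=|J_0^{1/2}(\tau-\tau^*)|^2+\tilde O(L^{-0.35}),\qquad \det J=(1+o(1))\det J_0 .$$

This proves the claims about $\Lambda$ and $\tau^*$. The ball contains the ellipsoid $|J_0^{1/2}(\tau-\tau^*)|\le\chi/2$, so the integral of $\Gamma$ is a Gaussian integral equal to $1+o(1)$. □

**Step 3 of the proof of Theorem 1: Exceedances in small regions**

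Put $R=\lceil L^{5/(p-q)}\rceil$.

**Lemma 7.** *Let $B\subset T$ be a union of tiles.*

*(i) $\mathbb P(\mathcal E(B,\kappa))\le e^{-L-\kappa}(\overline N(B)+o(|B|))$.*

*(ii) If $B\subset S$ and $|B|\le R^{2d}$, then $\mathbb P(\mathcal E(B,\kappa))\ge e^{-L-\kappa}(\underline N(B)-o(|B|))$.*

*Proof.* (i) It suffices to treat one tile $Q$. Let $E\subset\mathcal R$ be the $\varrho$-neighbourhood of $\mathcal R_0\cap\{t\in Q\}$. By Lemma 6(ii), $W(E,\kappa-\epsilon)\ge1-o(1)$ on $\Omega_Q\cap\mathcal E(Q,\kappa)$.

If $(t,\lambda)$ is within distance $\varrho$ of $(t_0,\lambda_0)\in\mathcal R_0$, then so is $(t,\lambda_0)$. Since $I$ increases with $|\lambda|$,

$$I(t,\tfrac12\operatorname{sgn}\lambda)\ge I(t,\lambda_0)\ge L-L^{0.6}.$$

The part of the $t$-projection of $E$ outside $Q$ has volume $O(\varrho)$. Thus Lemma 6(i) and (13) give $\mathbb EW(E,\kappa-\epsilon)\le e^{-L-\kappa+\epsilon}(\overline N(Q)+o(1))$. Markov's inequality proves (i), as $\epsilon$ is arbitrary.

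(ii) Let $E$ be the set of all $\tau$ such that $t$ lies in a tile of $B$ at distance at least $\varrho$ from its boundary, and

$$|\lambda|\le\tfrac12,\qquad|I(\tau)-L|\le L^{0.52},\qquad I(t,\tfrac12\operatorname{sgn}\lambda)\ge L+L^{2/3}.$$

By (14), $E\subset\mathcal R_0$. Lemma 6(i) and the equality case of (13) give

$$\mathbb EW(E,\kappa+\epsilon)=e^{-L-\kappa-\epsilon}(\underline N(B)+o(|B|)). \tag{15}$$

We next exclude two separated high points. For $\tau,\tau'\in E$ at distance at least $\varrho/2$, apply (4) with $a=\lambda'/\lambda$ to obtain

$$\mathbb E\,e^{(\ell(\tau)+\ell(\tau'))/2}=\exp\Big(-\tfrac12\mu\Big[\big(\sqrt{1+\lambda k(t)}-\sqrt{1+\lambda'k(t')}\big)^2\Big]\Big)\le e^{-cL\varrho^2/\chi}.$$

So $\ell(\tau)$ and $\ell(\tau')$ both exceed $L-2\chi^2$ with probability at most $\exp(-L+2\chi^2-cL^{0.1}/\chi)$. Take an $L^{-4}$-net of $E$ inside $E$, with at most $L^C$ points, and use the gradient bound of Lemma 3(a). Outside an event of probability $L^Ce^{-L-\chi^2/4}$, all $\Omega_Q$ with $Q\subset B$ then occur, and any two high points of $E$ are within distance $\varrho$.

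Outside this event, suppose that $W(E,\kappa+\epsilon)>0$. Choose $\tau_0\in E$ at which the integrand is positive. Every such point is high, so Lemma 6(ii) gives $W(E,\kappa+\epsilon)\le1+o(1)$.

The associated point $\tau^*$ has $t^*\in B$ and $|I(\tau^*)-L|\le L^{0.55}$. Since $\partial_r\log I\le C$, the definition of $E$ implies $r_0\le\log\frac12-cL^{-1/3}$, and hence $|\lambda^*|\le\frac12$. By (14), $\tau^*\in\mathcal R_0$, so $\mathcal E(B,\kappa)$ occurs.

As $W(E,\kappa+\epsilon)\le L^C$ always holds, we obtain

$$\mathbb EW(E,\kappa+\epsilon)\le(1+o(1))\,\mathbb P(\mathcal E(B,\kappa))+o(e^{-L}).$$

Together with (15), this proves (ii). □

**Step 4 of the proof of Theorem 1: Independent blocks**

Partition $\mathbb R^d$ into half-open lattice cubes $U_j$ of side $R^2$. Discard the tiles within distance $R$ of the boundary of a block. Averaging over integer shifts of the partition, we can arrange that at most $C|T|/R$ tiles of $T$ are discarded. By Lemma 7(i), the probability of an exceedance in these tiles is $o(1)$.

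Let $B_j$ be the union of the remaining tiles of $T$ in $U_j$, and put

$$\ell_j(\tau)=\sum_{i:z_i\in U_j}\big(Y_i\phi_i(\tau)-\lambda\mu_ik_i(t)\big).$$

For $Q\subset B_j$, $\tau\in\Theta_Q$ and $z_i\notin U_j$, the last bound in (10) gains a factor $CR^{q-p}\le CL^{-5}$. By Lemma 2(ii) and the first identity in (11), $\sup_{\Theta_Q}|\ell-\ell_j|\le1/L$ outside an event of probability $C\chi e^{-3L}$. These probabilities sum to $o(1)$.

Define $\mathcal A_j(\kappa)$ as $\mathcal E(B_j,\kappa)$ with $\ell_j$ in place of $\ell$. These events are independent. By Lemma 5,

$$\mathbb P(M\le\kappa)\ge\prod_j\big(1-\mathbb P(\mathcal A_j(\kappa-2\epsilon))\big)-o(1).$$

Apply Lemma 7(i) at level $\kappa-3\epsilon$. The probabilities in the product tend to zero uniformly, and their sum is at most $e^{3\epsilon-\kappa}\overline N(T)/|T|+o(1)$. This proves the lower bound in (7), as $\epsilon$ is arbitrary.

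For the upper bound, keep in $B_j$ only the tiles of $S$. Lemmas 5 and 7(ii) give

$$\mathbb P(M\le\kappa)\le\exp\Big(-\sum_j\mathbb P(\mathcal A_j(\kappa+2\epsilon))\Big)+o(1)\le\exp\Big(-e^{-\kappa-3\epsilon}\frac{\underline N(S)}{|T|}\Big)+o(1).$$

This proves (7). Parts (i) and (ii) follow from $\overline N(T)\le2|T|$ and from the bounds on $I(t,\pm\frac12)$ preceding the theorem. □

#### Proof of Corollary 1

(i) Use $0\le u-\log(1+u)\le u^2/(2(1-|u|))$ for $|u|<1$, together with $0\le\hat\omega\le\chi^2$. Both differences are non-negative. For every admissible $|\lambda|=1/(1+y)$, they are at most $b+by+\hat\sigma^2/(2y)$. Choose

$$y=\max\{1,\hat\sigma/\sqrt{2b},\sqrt{\hat m}/L\}.$$

This choice is admissible for large $L$, since $\hat m\ge L$ and $\hat\sigma^2\le A^2\hat m$. It gives (8).

(ii) We have $\operatorname{Var}\hat\sigma^2\le\sigma^2$. By Chebyshev's inequality, $\mathbb P(\hat\sigma^2<5L)\le6/L$ if $\sigma^2\ge6L$, and $\mathbb P(\hat\sigma^2\ge5L)\le4/L$ if $\sigma^2\le4L$.

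Let $\Pi_1=\max\{\Pi_0,|\{t\in T:\sigma^2>6L\}|/|T|\}$. Integrating over $t$ gives $\hat\Pi\ge\Pi_1-o_P(1)$, uniformly in $\mu$. Since $\overline N(T)\le2\Pi_1|T|$, the first claim follows from (7). Under the additional conditions, $\hat\Pi\to\Pi$ in probability and (7) gives $\mathbb P(M\le\kappa)\to\exp(-2\Pi e^{-\kappa})$. This proves the second claim. □

#### Proof of Theorem 2

(i) We have $m\le L+C\Delta^{-2}\sup g$ and $10L\le\sigma^2\le C\Delta^{-2}\sup g$. Since $\Delta\to0$, Lemma 1(iii) shows that $T$ is resolved and that $\sigma^2\asymp m$.

Define $\ell'$ and $M'$ by replacing $\theta$ with $f(\cdot/\nu)/c_n$ in (5) and (6). By (9), $|\ell'-\ell|=o(\sqrt{s/L})$. On $\Omega$, (11) and Lemma 3(a) give $\ell\le C\sqrt{sL}-cs$ at all admissible points. For a large constant $C'$, both $\ell$ and $\ell'$ are therefore negative when $s\ge C'L$. Elsewhere they differ by $o(1)$. Hence $\max(M',-L)=\max(M,-L)+o(1)$ on $\Omega$, and Theorem 1(ii) applies.

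(ii) Approximate sums by integrals, using the decay of $K_n$ and its derivatives, the Lipschitz continuity of $g$, and $\int K_n\nabla K_n=0$. Uniformly on $T$,

$$\mu[\dot k\dot k^T]=\Delta^{-2}g(t/\nu)\big\{\operatorname{diag}(\Sigma_n,\|K_n\|_2^2)+O(h+\Delta)\big\}. \tag{16}$$

Thus $\sigma^2\asymp m\gg L^3$. By Lemma 1(iii), $T$ is resolved and $\Sigma_n\succeq c$.

For $\tau\in\mathcal R_0$ with $t\in T$ we have $\lambda\to0$ uniformly. Hence $H\sim\lambda^2\sigma^2\sim2L$ and $J\sim\lambda^2\mu[\dot k\dot k^T]$. By (16), $L+\omega=d_n^2/2+o(1)$ at all these points.

By Lemma 2(ii), with probability tending to one, $|Z|\le C\sqrt L$ and $|\hat\sigma^2-\sigma^2|\le C\sqrt{mL}$ on $T$. On this event and on $\Omega$, uniformly for $s=O(L)$,

$$\ell=\lambda\sigma Z-\tfrac12\lambda^2\hat\sigma^2+O(|\lambda|^3\hat m)=\lambda\sigma Z-\tfrac12\lambda^2\sigma^2+o(1).$$

So $\mathcal E(T,\kappa+\epsilon)$ implies $\sup_TZ^2>d_n^2+2\kappa$.

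Conversely, suppose $Z(t)^2>d_n^2+2\kappa$ and take $\lambda=Z(t)/\sigma(t)$. Then $\ell=Z^2/2+o(1)$, so the point is high. It lies in $\mathcal R_0$ by Lemma 3(b),(c) and (14). Hence $\mathcal E(T,\kappa-\epsilon)$ occurs.

Lemma 5 and Theorem 1(ii) now give $\mathbb P(\sup_TZ^2\le d_n^2+2\kappa)\to e^{-2e^{-\kappa}}$. Since $h+\Delta=o(1/L)$, (16) gives $\operatorname{Var}\hat f_n=v_n(1+o(1/L))$. Together with (9) and $d_n\sim\sqrt{2L}$, this proves (2). □

#### Proof of Proposition 1

Lemma 7 and Step 4 apply unchanged to the events $\mathcal E$ when $\mathcal R_0$, $\overline N$ and $\underline N$ are restricted to the positive sign. Letting $\kappa\to-\infty$ after $L\to\infty$, we find that with probability tending to one there is a high point $\tau\in\mathcal R_0$ with $t\in T$ and $\lambda>0$. At this point, Lemma 3(c) gives $Z=(1+o(1))\lambda\sigma$.

By (12), $\lambda\asymp\sqrt L/\sigma$. Thus $\lambda$ is bounded away from zero and is at most $CC_1^{-1/2}$. For large $C_1$, Taylor's formula yields

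$$2L\sim2I\le\lambda^2\sigma^2(1-c_0\lambda/3+C\lambda^2)\le\lambda^2\sigma^2(1-c_0\lambda/4).$$

The claim follows. □

### 5.2 Proofs of the auxiliary results

#### Proof of Lemma 1

(i) Since $\mathcal FK_n$ is supported in $[-1,1]^2$, the functions $\xi^{\boldsymbol\alpha}\mathcal FK_n(\xi)$ are bounded in $W^{2,1}$. Fourier inversion and integration by parts give $|\partial^{\boldsymbol\alpha}K_n(u)|\le C_{\boldsymbol\alpha}(1+|u|)^{-2}$.

(ii) The polynomials $P_h=h^{\deg P}P(\cdot/h)$ have no real zeros and converge to the leading homogeneous part of $P$. Up to normalization, $\mathcal FK_n=\mathcal F\eta\,P_h^\gamma$. This product is clearly bounded in $W^{2,1}$ if $\gamma=1$ or $\gamma\ge2$.

For $1<\gamma<2$ we must bound the integrals of $|P_h|^{\gamma-2}|\partial_jP_h|^2$, $j=1,2$. On a line in direction $j$ through $[-1,1]^2$, $P_h$ is a univariate polynomial $\tilde P$ with bounded coefficients and complex roots $y_l$. For $|y|\le1$,

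$$|\tilde P'(y)|\le C,\qquad|\tilde P(y)|\le C|y-y_l|,\qquad|\tilde P'/\tilde P|(y)\le\sum_l|y-y_l|^{-1}.$$

The integrand is thus at most $C\sum_l|y-y_l|^{\gamma-2}$, which has a bounded integral.

Finally, $\|\mathcal F\eta\,P_h^\gamma\|_2$ stays away from zero. By Plancherel's identity and the decay in (i), so does the supremum norm of its inverse transform. The normalizing factor is therefore bounded.

(iii) Let $\mathcal K$ be the closure of $\{K_n(\cdot/(\nu h))\}$ under locally uniform convergence of all derivatives. By the bounds in (i), it is compact. Its members are non-zero, square integrable and band-limited, hence analytic.

We claim that for each $R_0$ there are $c,\Delta_0>0$ such that

$$\Delta^2\sum_y\big(K(y)-aK(y+u)\big)^2\ge c\big(|u|^2+(a-1)^2\big) \tag{17}$$

for all $K\in\mathcal K$, $|u|\le R_0$, $a\in\mathbb R$ and $\Delta\le\Delta_0$. The sum runs over the points in the unit disc of any translate of $\Delta\mathbb Z^2$.

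If the claim fails, divide by $|u|^2+(a-1)^2$ and pass to a subsequence along which $\Delta$ and the quotient tend to zero. In the limit, one of the following functions vanishes on the disc, and hence everywhere:

* $K(\cdot+u)$;
* $K-aK(\cdot+u)$ with $(u,a)\ne(0,1)$;
* $u_0K+u^T\nabla K$ with $(u_0,u)\ne0$.

In each case the Fourier transform is $\mathcal FK$ times a function that is non-zero almost everywhere. This contradiction proves (17).

Taking $u=0$ and $a=0$ gives $\sigma^2\ge c_1m$ on $S$, with $c_1$ independent of $R_0$. Moreover,

$$|k_i(t)k_i(t')|\le C|t-t'|^{-1/2}\sqrt{w_i(t)w_i(t')}.$$

We can therefore choose $R_0$ so that $|\mu[k(t)k(t')]|\le\sigma(t)\sigma(t')/2$ for $t,t'\in S$ with $|t-t'|>R_0$. For such pairs, the left side of (4) is at least $\frac34\sigma^2(t)$. For the other pairs, use (17). □

#### Proof of Lemma 2

Let $X=(Y-\mu)[u]$. For $|x|<1/b$,

$$\log\mathbb Ee^{xX}=\mu[e^{xu}-1-xu]\le\frac{x^2\mu[u^2]}{2(1-b|x|)}.$$

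Chernoff's bound gives (i), which is Bernstein's inequality. Integrating the tail yields $(\mathbb E|X|^j)^{1/j}\le C(\sqrt{j\mu[u^2]}+bj)$ for $j\ge1$.

On a unit cube we have $\sup|X|\le\sum_{\boldsymbol\alpha\in\{0,1\}^D}\int|\partial^{\boldsymbol\alpha}X|$. Apply Minkowski's and Markov's inequalities with $j=3L$, and use $m\ge L$, to obtain (ii). □

#### Proof of Lemma 3

By Lemma 2(i), $|(Y-\mu)[w]|\le\mu[w]/2+6L$ at $t_Q$ with probability at least $1-2e^{-3L}$. Since $m,\hat m\ge L$, this gives $\hat m\asymp m$ at $t_Q$, and hence on $\Theta_Q$.

Apply Lemma 2(ii), on each of the $O(\chi)$ unit cubes, to the derivatives of $\phi$ and of $\lambda k$ up to order three. The derivatives of $\mu[e^\phi-1-\phi]$ up to that order are $O(s)$. By (11), part (a) holds outside an event of probability $C\chi e^{-3L}$. Outside the same event, $\ell$ and all quantities in (c) have Lipschitz constant $O(L^3)$ on each box of $\Theta_Q$.

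It therefore suffices to consider a grid of mesh $L^{-4}$, which has at most $L^C$ points. Since $\mathbb Ee^{\ell}=1$, each grid point satisfies

$$\mathbb P(\ell>L+\chi^2/2-1)\le e^{-L-\chi^2/2+1}.$$

This accounts for (b).

Every coordinate of a quantity in (c) has the form $(Y-\mu_\tau)[u]$ with $|u_i|\le C$ and $\mu_\tau[u^2]\le Cs$. Let $\mathcal B_\tau$ be the event that one of these coordinates exceeds $C\chi^3(1+\sqrt s)$ in modulus. Lemma 2(i), applied under $\mathbb P_\tau$, gives $\mathbb P_\tau(\mathcal B_\tau)\le Ce^{-\chi^3}$. Hence

$$\mathbb P(\mathcal B_\tau,\ \ell\ge L-2\chi^2)=\mathbb E_\tau\big[e^{-\ell};\,\mathcal B_\tau,\ \ell\ge L-2\chi^2\big]\le Ce^{-L+2\chi^2-\chi^3}.$$

The grid point nearest to a high point has $\ell\ge L-2\chi^2$, so this accounts for (c). Since $L^C=e^{C\chi}$, all exceptional probabilities sum to at most $e^{-L-\chi^2/4}$. □

#### Proof of Lemma 4

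The domain of integration has volume $O(L^{-0.4})$ and is contained in $\Theta_Q$. Under $\mathbb P_\tau$, the characteristic function of $(\ell-I,\zeta)$ at $(u,v)$ is

$$\exp\mu_\tau[e^{\mathrm i\vartheta}-1-\mathrm i\vartheta],\qquad\vartheta=u\phi+v^TJ^{-1/2}\nabla\phi.$$

We compare it with the Gaussian characteristic function $\exp(-\mu_\tau[\vartheta^2]/2)$ in the Fourier inversion formula for $\mathbb E_\tau F$. Integration by parts gives, for every $j$,

$$|\mathcal FF(u,v)|\le C_j\chi^{D+j}(1+|u|+|v|)^{-j}.$$

Put $\delta=1/40$. Frequencies with $\max(|u|,|v|)>L^\delta$ contribute $O(L^{-2})$, so we assume $|u|,|v|\le L^\delta$.

*Low frequencies: $|u|\le L^{2\delta-1/2}$.* By (10), $\mu_\tau[|\vartheta|^3]=\tilde O(L^{6\delta-1/2})$, and this bounds the difference of the two characteristic functions. Integration over $(u,v)$ against $|\mathcal FF|$, and then over $\tau$, gives $\tilde O(L^{8\delta-1.4})=\tilde O(L^{-1.2})$.

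*Remaining frequencies.* We have $\mu_\tau[(v^TJ^{-1/2}\nabla\phi)^2]=|v|^2$. Thus $\mu_\tau[\vartheta^2]\ge u^2V/2-|v|^2\ge cL^{4\delta}$, and the Gaussian term is negligible. For the Poisson term, use $\mu_\tau\ge\mu/4$ and

$$1-\cos(x\pm y)\le2(1-\cos x)+2(1-\cos y). \tag{18}$$

Its modulus is then at most $\exp(-\Psi_u(\tau)/8+|v|^2/2)$, where $\Psi_u=\mu[1-\cos(u\phi)]$. It is therefore negligible outside

$$E_u=\{\tau\in\mathcal R:t\in Q,\ \Psi_u(\tau)\le L^{3\delta}\}.$$

If $|u|\le1$, then $|u\phi|\le\log4$ and $\Psi_u\ge cu^2V\ge cL^{4\delta}$, so $E_u$ is empty.

Let $1<|u|\le L^\delta$, and let $\tau,\tau'\in E_u$ be within distance $L^{-2\delta}$. Then $|u(\phi(\tau)-\phi(\tau'))|\le1$, and (18) gives

$$c\,\mu[(\phi(\tau)-\phi(\tau'))^2]\le\mu\big[1-\cos\big(u\phi(\tau)-u\phi(\tau')\big)\big]\le4L^{3\delta}.$$

On the other hand, Taylor's formula, (10) and the definition of $\mathcal R$ give

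$$\mu[(\phi(\tau)-\phi(\tau'))^2]^{1/2}\ge\sqrt L\,\big(c\chi^{-2}|\tau-\tau'|-C\chi^2|\tau-\tau'|^2\big).$$

Hence $|\tau-\tau'|\le L^{2\delta-1/2}$. Covering $\Theta_Q$ by $\tilde O(L^{2\delta D})$ cubes of diameter $L^{-2\delta}$, we conclude that

$$|E_u|=\tilde O(L^{(4\delta-1/2)D})=\tilde O(L^{-1.2}),$$

because $D\ge3$. Since $\|\mathcal FF\|_1=\tilde O(1)$, Fubini's theorem bounds the contribution of these frequencies by $\tilde O(L^{-1.2})$.

*The Gaussian expectation.* Let $(X,X')$ be Gaussian with the mean and covariance that $(\ell,\zeta)$ has under $\mathbb P_\tau$. Write $X'=X''+a(X-I)$, where $|a|\le V^{-1/2}$. Here $X''$ is centred and independent of $X$, with covariance at most the identity. Then

$$\mathbb EF(X-b,X')=\int\varphi_V(y+b-I)\,\mathbb EF\big(y,X''+a(y+b-I)\big)\,dy.$$

Replacing both occurrences of $y+b$ by $L$ changes this integral by at most

$$\frac CV\int(|y|+\chi^2)\sup_{y'}\big(|F|+|\nabla_{y'}F|\big)(y,y')\,dy=\tilde O(L^{-1}).$$

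After the replacement, the integral equals

$$\varphi_V(L-I)\cdot\int F_1\cdot\mathbb EF_2\big((X''+a(L-I))/\chi\big).$$

If $|L-I|\le c\chi\sqrt V$ for a small $c$, the last expectation is $1-O(e^{-c'\chi^2})$. Otherwise $\varphi_V(L-I)\le e^{-c'\chi^2}$. The Gaussian expectation is therefore $\varphi_V(L-I)\int F_1+\tilde O(L^{-1})$. Integrating this error over $\tau$ gives $\tilde O(L^{-1.4})$, which completes the proof. □
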